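\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\diver}{\operatorname{div}}
\newcommand{\Cost}{\mathfrak C}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Sharp Sobolev Costs of Weighted Volume Dissipativity\\
at Large Lyapunov Rates and Critical Integrability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Densities whose logarithm is a quadratically bounded Lyapunov function with a prescribed decay rate are studied on a compact positively invariant region attracted to an exponentially stable equilibrium. The differential of the reference divergence is assumed not to vanish at the equilibrium, so these densities approach the optimal pointwise volume contraction rate without attaining it. The least second-order Sobolev norm of the logarithm is determined, up to constant factors, as a function of the gap to that rate. The result holds in every dimension, for every finite integrability exponent and every Lyapunov rate below the supremal one. The supremal rate, when feasible, is included if the exponent is at least the dimension. The cost is an explicit power of the gap times an explicit power of its logarithm, and no diagonalizability or nonresonance is assumed. This answers two questions of Furtat, on rates above half the baseline rate and on critical integrability. The upper bound comes from a superposition of shrinking ellipsoids. The lower bound comes from averaging an arbitrary admissible potential over a trajectory with random jumps. Sharp contraction deficits under a norm budget follow. In the remaining cases at the supremal rate only the power is determined, and an example shows that the exact order can depend on nonlinear terms.
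\end{abstract}

\section{Introduction}\label{sec:intro}
Multiplying a volume form by a density $e^u$ changes the divergence of a vector field by the derivative of $u$ along the flow. This freedom underlies density criteria for almost-everywhere convergence~\cite{Rantzer} and weighted estimates of phase-volume contraction~\cite{FurtatWeighted,FurtatConvex}. By auxiliary-function duality~\cite{TGD}, the best uniform contraction rate $\lambda_*$ on a compact positively invariant set is given by an extremal time average of the divergence. Sobolev norms of $u$ measure the difficulty of approaching this rate, and they enter the stopping tests of certified density searches~\cite{FurtatFlows}.

The closest work is that of Furtat~\cite{Furtat}, who requires the potential $u$ to be also a Lyapunov function with decay rate $c$. Suppose that the differential $\ell$ of the reference divergence at the equilibrium is nonzero. Let $\Cost_r(\eta)$ be the infimal $W^{2,r}$ norm of such a potential with volume rate $\lambda_*-\eta$, and let $n$ be the dimension. Theorem~3 of~\cite{Furtat} gives
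\begin{equation}\label{eq:old}
 \Cost_r(\eta)\asymp\eta^{n/r-1}\qquad\text{for } r>n,\quad 0<c\le c_0/2,
\end{equation}
where $c_0$ is the rate of a baseline Lyapunov function. Whatever the baseline, this covers at most the lower half of the interval of feasible rates. For $c_0/2<c\le c_0$ and $n<r<\infty$, the cost is placed there between $\eta^{n/r-1}$ and $\eta^{-1}$. For $r=n\ge2$, a family with logarithmic growth is exhibited in an example, without a matching lower bound. Both ranges are left open in the concluding remarks of~\cite{Furtat}.

Converse Lyapunov theorems~\cite{Kellett}, including versions that retain the decay rate~\cite{JagtPeet}, show that certificates exist but do not give their least norm. Several of our tools are classical. We use a partial linearization of Sternberg type~\cite{Sternberg,KR}, time-dependent ellipsoids as in reachability analysis~\cite{KV}, a Stein-type integration by parts~\cite{Stein}, and Hardy's inequality for rearrangements~\cite{BS}. The volume count that fixes the exponent is related to the singular value function of self-affine geometry~\cite{Falconer}.

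We determine the cost in both open ranges and, for rates below the supremal one, also for $r<n$. Let $\alpha_1\le\dots\le\alpha_n$ be the decay rates of the linearization, and let $\beta$ be the slowest rate detected by $\ell$. Define $\kappa>0$ and $\mu$ by
\[
 2\kappa-\frac1r\sum_{i=1}^n\min\{\kappa,\alpha_i\}=c,
 \qquad \mu=\min\{c,\beta,\kappa\}.
\]
The supremal Lyapunov rate is $2\alpha_1$. For $0<c<2\alpha_1$ and $1\le r<\infty$ we prove
\begin{equation}\label{eq:new}
 \Cost_r(\eta)\asymp\eta\left(\frac{\log^q(1/\eta)}{\eta}\right)^{c/\mu}
\end{equation}
with an explicit $q\ge0$. The only exception in this range is $n=r=1$, $c\le\alpha_1$, where the cost is of order one. Formula~\eqref{eq:new} also holds at $c=2\alpha_1$ if that rate is feasible and $\mu<2\alpha_1$. The last inequality is automatic for $r\ge n$.

The results are arranged in three parts.
\begin{itemize}
\item Section~\ref{sec:upper} constructs potentials that realize~\eqref{eq:new}. Their level sets become increasingly anisotropic near the equilibrium. The construction in~\cite{Furtat} keeps the level sets of one fixed Lyapunov function.
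\item Section~\ref{sec:lower} proves the matching lower bound for every admissible potential. The argument combines all scales between $\eta$ and one, and it recovers the logarithmic factors, including those due to Jordan blocks.
\item Section~\ref{sec:sobolev} states the cost law and its consequences. For $n<r<\infty$, the order in~\eqref{eq:old} holds exactly when $c<(2-n/r)\alpha_1$. For $r=n\ge2$ and $c<\alpha_1$, the cost has order $\log^{1/n}(1/\eta)$. Criteria for bounded costs and bounded densities, and sharp norm-budget deficits, are also derived.
\end{itemize}
Section~\ref{sec:setting} fixes the setting and defines the exponents. Section~\ref{sec:examples} contains examples, and Appendix~\ref{app:chart} proves the partial linearization.

\section{Compatible potentials and spectral data}\label{sec:setting}
The setting is that of~\cite{Furtat}. The data are a smooth vector field $f$ with flow $\varphi_t$ on an open subset $U$ of an $n$-dimensional manifold, a smooth positive volume form $m$, a compact positively invariant set $K\subset U$, and an equilibrium $p\in\operatorname{int}K$. Write
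\[
 f(u)=du[f],\quad b=\diver_mf,\quad g=b-b(p),\quad \ell=db(p),\quad A=Df(p).
\]
Then $\diver_{e^um}f=b+f(u)$. Let $d$ be the distance to $p$ in a smooth metric. The symbol $\asymp$ denotes two-sided bounds with positive constants, and $(s)_+=\max\{s,0\}$.

\begin{definition}\label{def:compatible}
A function $u\in C^\infty(U)$ is a \emph{Lyapunov function of rate} $c>0$ if $u\asymp d^2$ and $f(u)\le-cu$ on $K$. The comparison constants may depend on $u$. The rate $c$ is \emph{admissible} if such a function exists. The function is \emph{compatible with} $(\lambda,c)$ if, in addition, $b+f(u)\le-\lambda$ on $K$.
\end{definition}

Throughout the paper we assume that
\begin{equation}\label{eq:base}
 \text{some rate $c_0>0$ is admissible,}\qquad \ell\ne0.
\end{equation}
Then $A$ is Hurwitz, the supremal volume rate is $\lambda_*=-b(p)>0$, and no compatible potential attains it~\cite[Theorems~1 and~2]{Furtat}. For $0<\eta<\lambda_*$, let $\mathcal A_\eta(c)$ be the set of potentials compatible with $(\lambda_*-\eta,c)$. Their volume inequality reads $g+f(u)\le\eta$. In particular, a Lyapunov function of rate $c$ belongs to $\mathcal A_\eta(c)$ whenever
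\begin{equation}\label{eq:obstacle}
 cu\ge g-\eta\quad\text{on }K.
\end{equation}
Fix a bounded smooth coordinate domain $\Omega\ni p$ with $\overline\Omega\subset K$, and put
\[
 \Cost_r(\eta)=\inf_{u\in\mathcal A_\eta(c)}\|u\|_{W^{2,r}(\Omega)},
 \qquad L=\log(1/\eta).
\]
We take $1\le r<\infty$, because $\Cost_\infty(\eta)\asymp\eta^{-1}$ for every admissible rate by~\cite[Theorem~2]{Furtat}. Constants $C,C_0,C_1,\dots$ may depend on the data and on $c,r,\Omega$. They never depend on $\eta$, on the potential, or on the time parameters used below.

Let $0<\alpha_1\le\dots\le\alpha_n$ be the negatives of the real parts of the eigenvalues of $A$, with multiplicity. For $\nu>0$, split the tangent space at $p$ into the real spectral subspaces
\[
 E_-\oplus E_0\oplus E_+
\]
belonging to the rates $\alpha_i<\nu$, $\alpha_i=\nu$ and $\alpha_i>\nu$. Any of them may be trivial. Write $x=(x_-,x_0,x_+)$. Choose an inner product that makes the splitting orthogonal, makes a real Jordan basis of $E_0$ orthonormal, and satisfies
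\begin{equation}\label{eq:fast}
 \langle Ax,x\rangle\le-\nu_+|x|^2\quad(x\in E_+)
\end{equation}
for some $\nu_+>\nu$. On $E_0$ we then have
\begin{equation}\label{eq:jordan}
 A=-\nu I+S+N,\qquad E_0=E^0\oplus E^1\oplus\dots\oplus E^{n-1}.
\end{equation}
Here the sum is orthogonal, and $S$ is skew-symmetric, commutes with $N$ and preserves each $E^a$. The nilpotent part $N$ is a partial isometry that maps $E^a$ onto $E^{a+1}$, with $E^n=0$. The component of $x$ in $E^a$ is denoted by $x^a$.

\begin{lemma}\label{lem:chart}
If $0<\nu<2\alpha_1$, there is a smooth chart centered at $p$ in which
\begin{equation}\label{eq:chart}
 f(x)=Ax+F(x),\qquad F(x)\in E_+,\qquad |F(x)|\le C|x|^2.
\end{equation}
\end{lemma}
This is a known partial linearization, see~\cite[Theorem~1]{KR}. A short proof is included in Appendix~\ref{app:chart}. The next proposition is a converse Lyapunov statement of standard type. It identifies the range of $c$ for which the cost problem is meaningful.

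\begin{proposition}\label{prop:rates}
Under~\eqref{eq:base}, a rate $c>0$ is admissible if and only if either $c<2\alpha_1$, or $c=2\alpha_1$ and all eigenvalues with real part $-\alpha_1$ are semisimple.
\end{proposition}
\begin{proof}
The stated condition means that $e^{ct/2}e^{tA}$ is bounded for $t\ge0$. If $c$ is admissible, the Hessian $P\succ0$ of a Lyapunov function at $p$ satisfies $A^\top P+PA\preceq-cP$, which gives this boundedness.

Conversely, apply Lemma~\ref{lem:chart} with $\nu=c/2$. Then $E_-=0$ and $N=0$. For $Y=|x|^2$,
\[
 f(Y)\le-cY-2(\nu_+-\nu)|x_+|^2+C|x_+|Y\le-cY+C_0Y^2.
\]
For $s>C_0/c$, the function $V_1=Y+sY^2$ therefore satisfies
\[
 f(V_1)+cV_1\le(C_0-cs)Y^2+2sC_0Y^3\le0
\]
near $p$. Let $\phi\ge0$ be a cutoff supported in the chart and equal to one near $p$. Let $V_0$ be a Lyapunov function of rate $c_0$, and choose an integer $j>c/c_0$. Then $f(V_0^j)+cV_0^j\le-(jc_0-c)V_0^j$, and the right side is uniformly negative on $K$ outside any neighborhood of $p$. Hence $\phi V_1+s'V_0^j$ has rate $c$ for large $s'$.
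\end{proof}

We now define the exponents. Fix an admissible $c$ and $1\le r<\infty$. Let $\beta$ be the smallest $\alpha_i$ such that $\ell$ does not vanish on the real spectral subspace with rate $\alpha_i$. Put
\[
 \Sigma(s)=\sum_{i=1}^n\min\{s,\alpha_i\},\qquad \Phi(s)=2s-\frac{\Sigma(s)}r\qquad(s\ge0).
\]
Up to powers of $t$, the number $e^{-t\Sigma(s)}$ is the volume of the $e^{-st}$-neighborhood of the image of the unit ball under $e^{tA}$. The function $\Phi$ is convex, vanishes at zero and tends to infinity. Thus there is a unique $\kappa>0$ with $\Phi(\kappa)=c$, and $\Phi(s)-c$ has the sign of $s-\kappa$. Set
\begin{equation}\label{eq:mu}
 \mu=\min\{c,\beta,\kappa\},\qquad\theta=c/\mu\ge1,\qquad r_*=\Sigma(c)/c.
\end{equation}
The difference $\kappa-c$ has the sign of $r_*-r$. Since $c\le2\alpha_1$, we have $\mu<2\alpha_1$ unless
\begin{equation}\label{eq:corner}
 c=2\alpha_1\le\beta\quad\text{and}\quad r\le r_*.
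\end{equation}
In that case $r_*<n$. So~\eqref{eq:corner} never occurs for $r\ge n$.

From now on the splitting is taken at $\nu=\mu$. Put
\[
 n_0=\dim E_0,\qquad n_+=\dim E_+,\qquad
 J=\sum_aa\dim E^a=\sum_{a\ge1}\operatorname{rank}N^a.
\]
The covector $\ell$ vanishes on $E_-$. If $\beta=\mu$, let $k$ be the largest integer with $\ell N^k\ne0$ on $E_0$. If $\beta>\mu$, put $k=0$. In both cases $\ell$ vanishes on $E^a$ for $a>k$.

\begin{definition}\label{def:q}
The logarithmic exponent is $q=k+h-z$, where $h$ and $z$ are given in three regimes:
\[
\begin{array}{llll}
 \text{(I)}&\kappa>\min\{c,\beta\}:\quad&h=0,&z=0;\\[6pt]
 \text{(II)}&\kappa=\min\{c,\beta\}:&h=\dfrac{1+J}{2r-n_0-n_+},\quad&z=0;\\[12pt]
 \text{(III)}&\kappa<\min\{c,\beta\}:&h=\dfrac{1+J}{2r-n_0-n_+},&z=\dfrac1{2r-n_+}.
\end{array}
\]
\end{definition}
In regime (I), $\Phi(\mu)<c$. In regimes (II) and (III), $\Phi(\mu)=c\ge\mu$, and therefore
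\begin{equation}\label{eq:dimension}
 n_0+n_+\le\Sigma(\mu)/\mu\le r.
\end{equation}
The denominators in Definition~\ref{def:q} are thus at least $r$. In regime (III), $k=0$ and
\begin{equation}\label{eq:qidentity}
 (2r-n_+)q=hn_0+J.
\end{equation}
Hence $q\ge0$ in every regime. Finally, suppose that $r=1$ and $\mu<2\alpha_1$. For $n\ge2$ we have $\Sigma(\mu)\ge2\min\{\mu,\alpha_1\}>\mu$, so~\eqref{eq:dimension} fails. For $n=1$ we have $\mu\le\beta=\alpha_1$ and $\Phi(\mu)=\mu$. Regime (I) therefore holds, except in the scalar borderline case
\begin{equation}\label{eq:scalar}
 n=r=1,\qquad c\le\alpha_1.
\end{equation}

Sections~\ref{sec:upper} and~\ref{sec:lower} assume $\mu<2\alpha_1$ and share the following notation. We work in the chart of Lemma~\ref{lem:chart}, on a small ball $B$ centered at $p$ with $\overline B\subset\Omega$. Sobolev norms on $B$ in this chart and in the chart of $\Omega$ are equivalent. We fix $\gamma$ with
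\begin{equation}\label{eq:gamma}
 \mu/2<\gamma<\min\{\mu,\alpha_1\}.
\end{equation}
Each proof uses a time horizon $T$, the large solution of $T^qe^{-\mu T}=\mathrm{const}\cdot\eta$. For any fixed positive constant, $T\sim L/\mu$ as $\eta\downarrow0$, and
\begin{equation}\label{eq:horizon}
 \eta e^{cT}\asymp\eta^{1-\theta}L^{\theta q}.
\end{equation}

\section{Potentials built from shrinking ellipsoids}\label{sec:upper}
A Lyapunov function of rate $c$ loses a factor $e^{-ct}$ in time $t$. Its sublevel sets must therefore form a family that the flow does not leave. We choose ellipsoids that follow the flow in the slow directions and shrink only at about the rate $\mu$ in the others.

\begin{theorem}\label{th:upper}
Assume~\eqref{eq:base}. Let $c$ be admissible, $1\le r<\infty$ and $\mu<2\alpha_1$. For all small $\eta>0$ there is $u_\eta\in\mathcal A_\eta(c)$ with
\[
 \|u_\eta\|_{W^{2,r}(\Omega)}+\|u_\eta\|_{C^1(K)}\le C\eta^{1-\theta}L^{\theta q}.
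\]
\end{theorem}
\begin{proof}
\emph{The quadratic forms.} Choose $\nu_-\in[\gamma,\mu)$ such that $\|e^{-tA}|_{E_-}\|\le Ce^{\nu_-t}$ for $t\ge0$. Fix $\delta>0$ so small that
\begin{equation}\label{eq:delta}
 (h+n)\delta\le\mu-\nu_-,\qquad \mu+2\delta\le\min\{\nu_+,2\gamma\}.
\end{equation}
Require also $J\delta<r(c-\Phi(\mu))$ in regime (I), and $\mu+\delta\le c$ in regime (III). Let $T\ge2$ satisfy $\delta T\ge2\log T$. For $0\le t\le T$ put
\[
 \Theta(t)=\min\{e^{\delta t},T\},\qquad
 Z(t)=\min\{1,T^{-z}e^{\delta(T-t)}\},\qquad
 \rho(t)=\Theta(t)^hZ(t)e^{-\mu t}.
\]
Since $z\le1$, we have $Z=1$ on $[0,T/2]$. Also $\Theta=T$ on $[T/2,T]$ and $\rho(0)=1$. Apart from at most two times,
\begin{equation}\label{eq:rates}
 0\le\dot\Theta/\Theta\le\delta,\qquad -\delta\le\dot Z/Z\le0,\qquad
 -\mu-\delta\le\dot\rho/\rho\le-\nu_-.
\end{equation}
Moreover $\int_0^T\Theta^{-1}\dd t\le1+1/\delta$. Define
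\begin{equation}\label{eq:Q}
 Q_t(x)=|e^{-tA}x_-|^2+e^{2\mu t}\sum_a\Theta(t)^{-2(h+a)}|x^a|^2+\rho(t)^{-2}|x_+|^2.
\end{equation}
Then $Q_0(x)=|x|^2$, and for $0\le s\le t\le T$,
\begin{equation}\label{eq:Qbounds}
 Q_t(x)\le C\rho(t)^{-2}|x|^2,\qquad Q_s(x)\le Ce^{-2\gamma(t-s)}Q_t(x).
\end{equation}
The first bound follows from $e^{\nu_-t}\le\rho^{-1}$ and $Z\le1\le\Theta$. For the second, use $\|e^{(t-s)A}\|\le Ce^{-\gamma(t-s)}$ on $E_-$. Each remaining weight in~\eqref{eq:Q} has logarithmic derivative at least $2(\mu-(h+n)\delta)\ge2\gamma$. Taking $s=0$ gives $|x|^2\le Ce^{-2\gamma t}Q_t(x)$.

\emph{Monotonicity along the flow.} Apply $\partial_t+f$ to the three parts of~\eqref{eq:Q} at a point $x\in B$ with $Q_t(x)\le1$. By~\eqref{eq:chart}, the first part gives zero. By~\eqref{eq:jordan} and $\dot\Theta\ge0$, the second gives at most
\[
 2e^{2\mu t}\sum_{a\ge1}\Theta^{-2(h+a)}|x^a||x^{a-1}|\le2\Theta^{-1}Q_t.
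\]
By~\eqref{eq:fast}, \eqref{eq:delta} and~\eqref{eq:rates}, the third gives at most
\[
 2\rho^{-2}|x_+||F(x)|\le C\rho^{-1}e^{-2\gamma t}Q_t^{3/2}
 \le Ce^{-\delta t}Q_t\le C\Theta^{-1}Q_t.
\]
Thus $(\partial_t+f)Q_t\le C_0\Theta^{-1}Q_t$ at these points. Put
\[
 \widetilde Q_t=C_1\exp\Bigl(C_0\int_t^T\Theta^{-1}\dd s\Bigr)Q_t,
 \qquad \mathcal E_t=\{x\in\R^n:\widetilde Q_t(x)\le2\},
\]
where $C_1\ge2$ is so large that every $\mathcal E_t$ lies in $\frac12B$. Then $\widetilde Q_t\asymp Q_t$ uniformly in $t$ and $T$, and $(\partial_t+f)\widetilde Q_t\le0$ on $\mathcal E_t$.

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Set $W_t=\chi(\widetilde Q_t)$ on $B$ and $W_t=1$ on $U\setminus B$. Then $(\partial_t+f)W_t\le0$ on $U$. The function
\[
 w=\int_0^Te^{-ct}W_t\dd t
\]
is smooth, vanishes near $p$, and satisfies $0\le w\le1/c$. Integration by parts in $t$ gives
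\[
 f(w)+cw\le W_0-e^{-cT}W_T\le W_0.
\]
Fix a Lyapunov function $V$ of rate $c$. Since $W_0$ vanishes on a neighborhood of $p$ independent of $T$, there is $C_2$ with $W_0\le cC_2V^2$ on $K$. Also $f(V^2)+cV^2\le-cV^2$. Hence, for every $M>0$,
\begin{equation}\label{eq:u}
 u=M(w+C_2V^2+V)
\end{equation}
is a Lyapunov function of rate $c$.

\emph{The volume inequality.} On $\mathcal E_t$ we have $|x^a|\le\Theta^{h+a}e^{-\mu t}$, $|x_+|\le\rho$ and $|x|^2\le Ce^{-2\gamma t}\le C\rho$. Recall that $|g|\le|\ell x|+C|x|^2$. In regimes (I) and (II) this gives
$|g|\le C\Theta^{h+k}e^{-\mu t}\le CT^qe^{-\mu t}$.
In regime (III), $\ell$ vanishes on $E_-\oplus E_0$, so $|g|\le C\rho\le CT^qe^{\delta(T-t)}e^{-\mu t}$. Since $\mu\le c$, and $\mu+\delta\le c$ in regime (III), in all cases
\[
 g\le C_3T^qe^{-\mu T}e^{c(T-1-t)}\quad\text{on }\mathcal E_t.
\]
Choose $T$ by $C_3T^qe^{-\mu T}=\eta$. Let $x\in K$ satisfy $g(x)>\eta$, and define $t_x<T-1$ by $g(x)=\eta e^{c(T-1-t_x)}$. For $t\in[0,T]$ with $t>t_x$, the point $x$ lies outside $\mathcal E_t$, so $W_t(x)=1$. Integration over $[(t_x)_+,(t_x)_++1]$ gives
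\[
 w(x)\ge e^{-c}\min\{1,e^{-ct_x}\}=\min\Bigl\{e^{-c},\frac{g(x)}{\eta e^{cT}}\Bigr\}.
\]
Take $M=c^{-1}\max\{\eta e^{cT},e^c\max_Kg\}$ in~\eqref{eq:u}. Then $cu\ge g$ wherever $g>\eta$. Thus~\eqref{eq:obstacle} holds and $u\in\mathcal A_\eta(c)$. By~\eqref{eq:horizon}, $M\le C\eta^{1-\theta}L^{\theta q}$. It remains to bound the norms of $w$ independently of $T$.

\emph{Derivative bounds.} The function $w$ is constant outside $\frac12B$. For $x\in B$ let
\[
 \mathcal T(x)=\{t\in[0,T]:1\le\widetilde Q_t(x)\le2\}.
\]
By the second bound in~\eqref{eq:Qbounds}, this set has diameter at most $C$. By the first, $|D\widetilde Q_t|\le C\rho^{-1}$ and $|D^2\widetilde Q_t|\le C\rho^{-2}$ on $\mathcal E_t$. Therefore
\[
 |D^iw(x)|\le C\int_{\mathcal T(x)}e^{-ct}\rho(t)^{-i}\dd t,\qquad i=1,2.
\]
In every regime $\rho(t)\ge e^{-ct}$, so $|Dw|\le C$. The Lebesgue measure of the ellipsoid satisfies
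\[
 |\mathcal E_t|\le Ce^{-\Sigma(\mu)t}\,\Theta^{J+h(n_0+n_+)}Z^{n_+}.
\]
H\"older's inequality on $\mathcal T(x)$ and Fubini's theorem now give
\[
 \int_B|D^2w|^r\dd x\le C\int_0^Te^{-crt}\rho^{-2r}|\mathcal E_t|\dd t
 \le C\int_0^Te^{r(\Phi(\mu)-c)t}\,\Theta^{J-h(2r-n_0-n_+)}Z^{n_+-2r}\dd t.
\]
In regime (I), the last integrand is at most $e^{(r(\Phi(\mu)-c)+J\delta)t}$, which decays exponentially. In regime (II) it equals $\Theta^{-1}$. In regime (III) it equals $\Theta^{-1}Z^{-1/z}$, which is $\Theta^{-1}$ on $[0,T/2]$ and at most $T^{-1}+e^{-\delta(T-t)/z}$ on $[T/2,T]$. In each case the integral is bounded independently of $T$.
\end{proof}

\section{A lower bound from perturbed trajectories}\label{sec:lower}
An arbitrary compatible potential need not have convex sublevel sets. We therefore test it against a random trajectory whose distribution has roughly the shape of the ellipsoids above. The trajectory follows the flow and makes finitely many symmetric jumps. The first step bounds the effect of one jump. On a trivial vector space, the density of a random vector is understood to be one.

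\begin{lemma}\label{lem:jump}
Let $1<r<\infty$, $n_+\le r$ and $u\in C^2(\overline B)$. There is a nonincreasing function $\Psi\ge0$ on $(0,\infty)$ with
\[
 \|\Psi\|_{L^r(0,\infty)}\le C\|D^2u\|_{L^r(B)}
\]
and the following property. Let $\xi$ be uniform on $[-1,1]^n$, in orthonormal coordinates adapted to the splitting, and let $\rho,v>0$. Suppose that $X$ is independent of $\xi$, that $X+\rho[-1,1]^n\subset B$, and that $(X_-,X_0)$ has density at most $\rho^{n_+}/v$. Then
\begin{equation}\label{eq:jump}
 \Ex u(X+\rho\xi)\le\Ex u(X)+\rho^2\Psi(v).
\end{equation}
\end{lemma}
\begin{proof}
Let $H=\mathbf 1_B\sum_i|\partial_i^2u|$, let $H^*$ be its decreasing rearrangement, and put $H^{**}(v)=v^{-1}\int_0^vH^*$. If $Y$ has density at most $1/v$, then
\begin{equation}\label{eq:bathtub}
 \Ex H(Y)\le H^*(v)+\frac1v\int\bigl(H-H^*(v)\bigr)_+\dd x=H^{**}(v).
\end{equation}
Hardy's inequality~\cite{BS} states that $\|H^{**}\|_{L^r(0,\infty)}\le\frac r{r-1}\|H\|_{L^r}$. Define
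\[
 \Psi(v)=\int_0^1sH^{**}(s^{n_+}v)\dd s.
\]
Minkowski's inequality gives $\|\Psi\|_{L^r}\le\|H^{**}\|_{L^r}\int_0^1s^{1-n_+/r}\dd s\le\|H^{**}\|_{L^r}$.

For $\psi\in C^1[-1,1]$, one has $\int_{-1}^1y\psi(y)\dd y=\frac12\int_{-1}^1(1-y^2)\psi'(y)\dd y$. Applying this in each coordinate $\xi^{(i)}$ yields
\[
 \frac{d}{ds}\Ex u(X+s\rho\xi)
 =\frac{s\rho^2}2\sum_i\Ex\bigl[(1-(\xi^{(i)})^2)\,\partial_i^2u(X+s\rho\xi)\bigr]
 \le s\rho^2\,\Ex H(X+s\rho\xi).
\]
The component of $X+s\rho\xi$ in $E_-\oplus E_0$ has density at most $\rho^{n_+}/v$. Given $(X,\xi_-,\xi_0)$, its component in $E_+$ has density at most $(s\rho)^{-n_+}$. So $X+s\rho\xi$ has density at most $1/(s^{n_+}v)$. Apply~\eqref{eq:bathtub} and integrate over $0<s<1$.
\end{proof}

\begin{theorem}\label{th:lower}
Assume~\eqref{eq:base}. Let $c$ be admissible, $1\le r<\infty$ and $\mu<2\alpha_1$, and exclude the case~\eqref{eq:scalar}. For all small $\eta>0$, every $u\in\mathcal A_\eta(c)$ satisfies
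\begin{equation}\label{eq:lower}
 \|u\|_{L^1(B)}+\|D^2u\|_{L^r(B)}\ge C^{-1}\eta^{1-\theta}L^{\theta q}.
\end{equation}
In regime \textup{(I)} the Hessian term may be omitted.
\end{theorem}
\begin{proof}
Write $\mathcal N$ for the left side of~\eqref{eq:lower}, without the Hessian term in regime (I).

\emph{A pointwise bound.} Integrate the volume inequality over one unit of time. Since $u\ge0$ on $K$,
\begin{equation}\label{eq:unit}
 u(x)\ge\int_0^1g(\varphi_sx)\dd s-\eta\qquad(x\in K).
\end{equation}
The matrix $G=\int_0^1e^{sA}\dd s=A^{-1}(e^A-I)$ is invertible and commutes with $A$. Taylor's formula and $u\ge0$ give
\begin{equation}\label{eq:pointwise}
 u(x)\ge(\ell Gx)_+-C|x|^2-\eta\qquad(x\in B).
\end{equation}
Integration over a small fixed ball shows that
\begin{equation}\label{eq:trivial}
 \|u\|_{L^1(B)}\ge C^{-1}
\end{equation}
for small $\eta$. This step is valid in any centered chart and does not use $\mu<2\alpha_1$ or the exclusion of~\eqref{eq:scalar}. It proves the theorem in regime (I) when $c<\beta$, since then $\theta=1$ and $q=0$.

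\emph{The perturbed trajectory.} Let $T$ be large, and let $j_*$ be the largest integer with $4^{j_*+1}\le T$. From here on, $\xi_0,\xi_1,\dots$ denote independent copies of the uniform vector in Lemma~\ref{lem:jump}. Put $\tau_0=0$, $\rho_0=\varepsilon$ and $X(0)=\varepsilon\xi_0$, where $\varepsilon>0$ is fixed below. The right-continuous process $X(t)$, $0\le t\le T$, follows the flow and jumps by $\rho_j\xi_j$ at nonrandom times $\tau_j$, $j\ge1$.

In regime (I) there are no jumps. In regimes (II) and (III) we take
\begin{equation}\label{eq:jumps}
 \tau_j\in[4^j,2\cdot4^j],\qquad \rho_j=\varepsilon R_je^{-\mu\tau_j},\qquad
 R_j=2^{j-j_*}4^{jh}\qquad(1\le j\le j_*).
\end{equation}
Thus $\tau_{j_*}\le T/2$ and $R_{j_*}\asymp T^h$. In regime (III) there is one more jump, with $\tau_{j_*+1}=T$ and $\rho_{j_*+1}=\varepsilon T^qe^{-\mu T}$. The times in~\eqref{eq:jumps} will be selected depending on $u$. All constants are uniform over their possible values.

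Since $\gamma<\mu$, we have $\sum_j\rho_je^{\gamma\tau_j}\le C\varepsilon$. Since $\gamma<\alpha_1$, there is a Euclidean norm in which $\|\varphi_tx\|\le e^{-\gamma t}\|x\|$ for small $x$. Induction over the jumps gives, for small $\varepsilon$ and all values of the $\xi_j$ in the cube,
\begin{equation}\label{eq:confined}
 |X(t)|\le C\varepsilon e^{-\gamma t}.
\end{equation}
Fix $\varepsilon$, independently of $T$, so that $X(t)\in B$. Constants may now depend on $\varepsilon$.

\emph{Density of the linear components.} We claim that, for $1\le j\le j_*$ and $\tau_j\le t\le T$, the left limit $(X_-,X_0)(t-)$ has density at most
\begin{equation}\label{eq:density}
 Ce^{(\Sigma(\mu)-n_+\mu)t}R_j^{-n_0}4^{-jJ}.
\end{equation}
By~\eqref{eq:chart}, this vector equals $e^{tA}(Y_-,Y_0)$, where $Y=\sum_{\tau_i<t}\rho_ie^{-\tau_iA}\xi_i$. The exponential in~\eqref{eq:density} is the reciprocal of the determinant of $e^{tA}$ on $E_-\oplus E_0$. The components $Y_-$ and $Y_0$ are independent. Adding an independent vector does not increase the supremum of a density, so we may discard summands. The summand $i=0$ shows that $Y_-$ and $Y_0$ both have density at most $C$. This proves the claim for $j\le n$, because $R_j$ and $4^j$ are then bounded.

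For $j>n$, retain in $Y_0$ the summands $j-n\le i<j$. Their sum is the image of a uniform vector in a cube of dimension $nn_0$ under a linear map $\Gamma$. For a covector $\zeta$ on $E_0$, formula~\eqref{eq:jordan} gives
\[
 |\zeta\Gamma|^2=\varepsilon^2\sum_{i=j-n}^{j-1}R_i^2|\zeta e^{-\tau_iN}|^2.
\]
The polynomial $s\mapsto\zeta e^{-4^jsN}$ has degree less than $n$. The $n$ nodes $\tau_i/4^j$ lie in fixed, pairwise disjoint compact intervals. Lagrange interpolation therefore bounds its coefficients by its values at the nodes. Since $R_i\asymp R_j$ for these indices,
\[
 |\zeta\Gamma|^2\ge C^{-1}R_j^2\sum_a4^{2ja}|\zeta N^a|^2
 \ge C^{-1}R_j^2\sum_a4^{2ja}\bigl|\zeta|_{E^a}\bigr|^2.
\]
Hence $\det(\Gamma\Gamma^\top)\ge C^{-1}R_j^{2n_0}4^{2jJ}$. Sections of a cube of fixed dimension have bounded volume, so the image of its uniform distribution has density at most $C\det(\Gamma\Gamma^\top)^{-1/2}$. This proves~\eqref{eq:density}.

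\emph{Choice of the jump times.} In regimes (II) and (III) we have $r>1$, because~\eqref{eq:scalar} is excluded. We also have $n_+\le r$ by~\eqref{eq:dimension}. By~\eqref{eq:density}, Lemma~\ref{lem:jump} applies to the $j$th jump, $1\le j\le j_*$, with $v=v_j(\tau_j)$, where
\[
 v_j(t)=C^{-1}R_j^{n_0+n_+}4^{jJ}e^{-\Sigma(\mu)t}.
\]
The functions $v_j$ do not depend on the jump times. The substitution $v=v_j(t)$ gives
\[
 \int_{4^j}^{2\cdot4^j}v_j(t)\Psi(v_j(t))^r\dd t
 \le\frac{\|\Psi\|_{L^r}^r}{\Sigma(\mu)}\le C\mathcal N^r.
\]
Choose $\tau_j$ at which the integrand does not exceed its mean. Using $\Phi(\mu)=c$, the definition of $h$ and~\eqref{eq:dimension}, we obtain
\[
 \begin{split}
 e^{c\tau_j}\rho_j^2\Psi(v_j(\tau_j))
 &\le Ce^{(c-\Phi(\mu))\tau_j}\bigl(R_j^{2r-n_0-n_+}4^{-j(1+J)}\bigr)^{1/r}\mathcal N\\
 &=C\,2^{(j-j_*)(2r-n_0-n_+)/r}\mathcal N\le C\,2^{j-j_*}\mathcal N.
 \end{split}
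\]
For the last jump in regime (III), use~\eqref{eq:density} with $j=j_*$ and $t=T$. By~\eqref{eq:qidentity}, the lemma applies with
\[
 v=C^{-1}T^{qn_++hn_0+J}e^{-\Sigma(\mu)T}=C^{-1}T^{2rq}e^{-\Sigma(\mu)T}.
\]
Monotonicity gives $\Psi(v)\le v^{-1/r}\|\Psi\|_{L^r}$, and hence $e^{cT}\rho_{j_*+1}^2\Psi(v)\le C\mathcal N$.

Between jumps, $e^{ct}u(X(t))$ is nonincreasing. Initially $\Ex u(X(0))\le C\|u\|_{L^1(B)}$. Summing~\eqref{eq:jump} with the weights $e^{c\tau_j}$ shows that, in all three regimes,
\begin{equation}\label{eq:expectation}
 e^{ct}\,\Ex u(X(t))\le C\mathcal N\qquad(0\le t\le T).
\end{equation}

\emph{Comparison with the divergence.} Variation of constants gives
\[
 X(t)=\sum_{\tau_j\le t}\rho_je^{(t-\tau_j)A}\xi_j+\int_0^te^{(t-s)A}F(X(s))\dd s.
\]
Fix $\mu'$ with $\mu<\mu'<\min\{\nu_+,2\gamma\}$. By~\eqref{eq:fast}, \eqref{eq:chart} and~\eqref{eq:confined}, both the integral and $|X(t)|^2$ are at most $Ce^{-\mu't}$ in size. For independent symmetric real random variables $Y_j$, Jensen's inequality gives $\Ex(\sum_iY_i)_+=\frac12\Ex|\sum_iY_i|\ge\frac12\Ex|Y_j|$. Moreover $\Ex|\zeta\xi_j|\asymp|\zeta|$ for covectors $\zeta$, and $|\ell Ge^{sA}|\asymp|\ell e^{sA}|$. Thus~\eqref{eq:pointwise} yields, whenever $\tau_j\le t\le T$,
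\begin{equation}\label{eq:observe}
 \Ex u(X(t))\ge C^{-1}\rho_j|\ell e^{(t-\tau_j)A}|-Ce^{-\mu't}-\eta.
\end{equation}
If $\beta=\mu$, restriction to $E_0$ gives $|\ell e^{sA}|\ge C^{-1}s^ke^{-\mu s}$ for large $s$. In the four cases not yet settled, choose
\[
 (j,t)=\begin{cases}
 (0,T)&\text{in regime (I) with }\beta=\mu,\\
 (j_*,T)&\text{in regime (II) with }\beta=\mu,\\
 (j_*+1,T)&\text{in regime (III)},\\
 (j_*,\tau_{j_*})&\text{in regime (II) with }c=\mu<\beta.
 \end{cases}
\]
In the first three cases, the main term in~\eqref{eq:observe} is at least $C^{-1}T^qe^{-\mu T}$. In the last case it is at least $C^{-1}T^qe^{-ct}$, with $q=h>0$. For large $T$, it absorbs the term $Ce^{-\mu't}$ in each case. Together with~\eqref{eq:expectation}, this gives
\[
 C\mathcal N\ge e^{cT}\bigl(C_4^{-1}T^qe^{-\mu T}-\eta\bigr).
\]
Choose $T$ by $C_4^{-1}T^qe^{-\mu T}=2\eta$ and apply~\eqref{eq:horizon}.
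\end{proof}

\section{Sharp Sobolev costs and contraction deficits}\label{sec:sobolev}
For fixed $c$, let $\Lambda_r(R)$ be the supremum of the rates $\lambda>0$ for which some potential compatible with $(\lambda,c)$ has $\|u\|_{W^{2,r}(\Omega)}\le R$. Take zero if there is no such rate. We also use the condition
\begin{equation}\label{eq:output}
 \sup_{t\ge0}e^{ct}|\ell e^{tA}|<\infty.
\end{equation}
It says that the linear part of the divergence decays along the linearized flow at least as fast as the potential is required to decay.

\begin{theorem}\label{th:main}
Assume~\eqref{eq:base}. Let $c$ be admissible and $1\le r<\infty$, and define $\mu,\theta,r_*,q$ by~\eqref{eq:mu} and Definition~\ref{def:q}.
\begin{enumerate}
\item \textbf{Sharp cost.} Suppose that $\mu<2\alpha_1$, which holds in particular if $c<2\alpha_1$ or $r\ge n$. Outside the scalar case~\eqref{eq:scalar},
\begin{equation}\label{eq:law}
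 \Cost_r(\eta)\asymp\eta^{1-\theta}\bigl(\log(1/\eta)\bigr)^{\theta q}\qquad(\eta\downarrow0).
\end{equation}
In the case~\eqref{eq:scalar}, $\Cost_1(\eta)\asymp1$. Without any restriction on $\mu$,
\begin{equation}\label{eq:power}
 \lim_{\eta\downarrow0}\frac{\log\Cost_r(\eta)}{\log(1/\eta)}=\theta-1.
\end{equation}
\item \textbf{Thresholds.} For $r>n$, one has $\Cost_r(\eta)\asymp\eta^{n/r-1}$ if and only if $c<(2-n/r)\alpha_1$. For $r=n\ge2$ and $c<\alpha_1$,
\begin{equation}\label{eq:critical}
 \Cost_n(\eta)\asymp\bigl(\log(1/\eta)\bigr)^{1/n}.
\end{equation}
For $n\ge2$ and $c<2\alpha_1$, the cost stays bounded if and only if $r<r_*$ and~\eqref{eq:output} holds.
\item \textbf{Size of the density.} Suppose that $\min\{c,\beta\}<2\alpha_1$. The infima of $\|u\|_{L^1(\Omega)}$ and of $\|u\|_{C^1(K)}$ over $\mathcal A_\eta(c)$ both have the order of $\Cost_1(\eta)$. The densities $e^u$ can be kept uniformly bounded on $K$ as $\eta\downarrow0$ if and only if~\eqref{eq:output} holds.
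\item \textbf{Norm budgets.} Under the hypotheses of~\eqref{eq:law}, for all large $R$,
\[
 \begin{aligned}
 \lambda_*-\Lambda_r(R)&\asymp\bigl(R^{-1}(\log R)^{\theta q}\bigr)^{1/(\theta-1)}&&\text{if }\theta>1,\\
 -\log\bigl(\lambda_*-\Lambda_r(R)\bigr)&\asymp R^{1/q}&&\text{if }\theta=1,\ q>0,\\
 \Lambda_r(R)&=\lambda_*&&\text{if }\theta=1,\ q=0.
 \end{aligned}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Sharp cost.} Theorems~\ref{th:upper} and~\ref{th:lower} give~\eqref{eq:law}. In the case~\eqref{eq:scalar}, the lower bound is~\eqref{eq:trivial}. For the upper bound we use the square-root family of~\cite{Furtat}. Proposition~\ref{prop:rates} supplies a Lyapunov function $V$ of rate $2\alpha_1$. Choose $B_0>0$ with $g\le B_0\sqrt V$ on $K$. Near $K$ put
\[
 u=c^{-1}\Bigl(\sqrt{B_0^2V+\eta^2}-\eta\Bigr),
\]
and extend it by a cutoff. Then $f(u)\le-\alpha_1u\le-cu$, and~\eqref{eq:obstacle} holds. In a coordinate near $p$ with $V=x^2$, the function $u$ is convex and $|u'|\le B_0/c$. Hence $\int|u''|\le2B_0/c$ there. Away from $p$ its derivatives are bounded uniformly in $\eta$. The family is therefore bounded in $W^{2,1}(\Omega)$ and in $C^1(K)$.

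It remains to prove~\eqref{eq:power} in the case~\eqref{eq:corner}, where $\theta=1$. The lower bound is again~\eqref{eq:trivial}. Fix $0<s<c$. For the exponent $r_*$ we have $\Phi(s)<c=\Phi(c)$. So for an exponent $r'$ slightly larger than $r_*$, the corresponding $\kappa$ lies in $(s,c)$. Since $r\le r'$ and $\beta\ge c$, formula~\eqref{eq:law} for $r'$ gives $\Cost_r\le C\Cost_{r'}\le C\eta^{1-c/s}$, with constants depending on $s$. Let $s\uparrow c$.

\emph{Thresholds.} On $[0,\alpha_1]$ we have $\Phi(s)=(2-n/r)s$. Let $r>n$. If $c<(2-n/r)\alpha_1$, then $\kappa=c/(2-n/r)<\min\{c,\alpha_1\}$. This is regime (III) with $E_0=0$, so $\theta=2-n/r$ and $q=0$. If $c=(2-n/r)\alpha_1$, then $\mu=\kappa=\alpha_1$ and $n_0\ge1$. The power is unchanged, but $q>0$ by Definition~\ref{def:q} and~\eqref{eq:qidentity}. For larger $c$, we have $\kappa>\alpha_1$ and $\Sigma(\kappa)<n\kappa$, so $\theta\ge c/\kappa>2-n/r$.

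If $r=n\ge2$ and $c<\alpha_1$, then $\mu=\kappa=c$. This is regime (II) with $E_0=0$ and $n_+=n$, which gives~\eqref{eq:critical}. Finally, the right side of~\eqref{eq:law} is bounded exactly when $\mu=c$ and $q=0$. The first condition excludes regime (III), and the second excludes regime (II). They are thus equivalent to $\kappa>c$, $\beta\ge c$ and $k=0$. This is the same as $r<r_*$ together with~\eqref{eq:output}.

\emph{Size of the density.} Take $r=1$. Outside~\eqref{eq:scalar}, regime (I) holds with $\mu=\min\{c,\beta\}$ and $q=k$. Theorem~\ref{th:upper} bounds the $C^1$ infimum from above, and Theorem~\ref{th:lower} bounds the $L^1$ infimum from below, both by the order $\eta^{1-\theta}L^{\theta k}$. This quantity is bounded exactly under~\eqref{eq:output}. In the case~\eqref{eq:scalar}, condition~\eqref{eq:output} holds, and both infima have order one by the first part of the proof.

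\emph{Norm budgets.} The classes $\mathcal A_\eta(c)$ increase with $\eta$. Hence $\Cost_r(\eta)<R$ implies $\lambda_*-\Lambda_r(R)\le\eta$, and $\Cost_r(\eta)>R$ implies $\lambda_*-\Lambda_r(R)\ge\eta$. Fix $s>0$. If $\theta>1$, the choice $\eta=s(R^{-1}(\log R)^{\theta q})^{1/(\theta-1)}$ gives $\Cost_r(\eta)\asymp s^{1-\theta}R$ for large $R$. If $\theta=1$ and $q>0$, the choice $\eta=\exp(-sR^{1/q})$ gives $\Cost_r(\eta)\asymp s^qR$. The comparison constants do not depend on $s$. One small and one large value of $s$ give the two-sided bounds. If $\theta=1$ and $q=0$, a single large budget serves for all small $\eta$.
\end{proof}

\section{Examples and interpretation}\label{sec:examples}
\begin{example}\label{ex:generic}
Suppose that the eigenvalues with real part $-\alpha_1$ are semisimple and that $\beta=\alpha_1$. This holds for generic $(A,\ell)$. For $0<c\le2\alpha_1$ and $1<r<\infty$,
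\[
 \theta=\max\Bigl\{1,\frac c{\alpha_1},2-\frac nr\Bigr\},\qquad
 \Cost_r(\eta)\asymp\begin{cases}
 \eta^{1-\theta}L^{1/r}&\text{if }2-n/r=\max\{1,c/\alpha_1\},\\
 \eta^{1-\theta}&\text{otherwise.}
 \end{cases}
\]
Indeed, regimes (I), (II) and (III) correspond to $2-n/r$ being less than, equal to and greater than $\max\{1,c/\alpha_1\}$. In regime (II), $q=1/(2r-n)$, and in the other two $q=0$. The formula applies, with $\alpha_1=1/2$, to the oscillator $\ddot x+(1-x/4)\dot x+x=0$, which is treated in~\cite{Furtat} for $c\le1/4$ and $r>2$.
\end{example}

\begin{example}\label{ex:hidden}
On the unit disk take $f=(-x_1,-3x_2)$, $m=e^{-x_2/3}\dd x_1\dd x_2$ and $c=3/2$. Then $b=-4+x_2$, so the divergence does not detect the slow direction. Here $\beta=3$ and $r_*=5/3$. For $5/3\le r\le4$ one finds $\kappa=(3r+2)/(4r-2)$. Theorem~\ref{th:main} gives
\[
 \Cost_r(\eta)\asymp\begin{cases}
 1,&1\le r<5/3,\\
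 L^{3/7},&r=5/3,\\
 \eta^{-(3r-5)/(3r+2)},&5/3<r<4,\\
 \eta^{-1/2}L^{1/28},&r=4,\\
 \eta^{2/r-1},&4<r<\infty.
 \end{cases}
\]
The cost thus starts to diverge at an exponent below the dimension. At $r=2$ its order is $\eta^{-1/8}$. For the reference form $e^{-x_1}\dd x_1\dd x_2$, the same field has $\beta=1$, and the order at $r=2$ is $\eta^{-1/2}$.
\end{example}

\begin{example}\label{ex:jordan}
Consider the critically damped oscillator $\dot x_1=x_2$, $\dot x_2=-x_1-2x_2+x_1x_2/4$, with Euclidean volume, on a small sublevel set of a quadratic Lyapunov function. Then $b=-2+x_1/4$, and $A$ is a single Jordan block with eigenvalue $-1$. Also $\ell(A+I)\ne0$. The admissible rates are $0<c<2$, and
\[
 \Cost_2(\eta)\asymp\begin{cases}
 L^{1/2},&0<c<1,\\
 L^2,&c=1,\\
 \eta^{1-c}L^c,&1<c<2.
 \end{cases}
\]
At $c=1$, regime (II) holds with $J=k=h=1$. For $c>1$, regime (I) holds with $\mu=k=1$.
\end{example}

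\begin{example}\label{ex:resonance}
In the case~\eqref{eq:corner}, the exact order is not determined by $(A,\ell,c,r)$. On $K=\{|x|\le1/2\}$ take
\[
 f=(-x_1,-2x_2+ax_1^2),\qquad m=e^{-x_2/2}\dd x_1\dd x_2,\qquad c=2,\quad r=1,
\]
with $a\in\{0,1\}$. The function $|x|^2$ has rate one, so $c=2$ is admissible by Proposition~\ref{prop:rates}. We have $g=x_2-ax_1^2/2$, and $(A,\ell)$ does not depend on $a$.

For $a=0$, the potential $u=\frac12(\sqrt{x_2^2+\eta^2}-\eta)+|x|^2$ has rate two and satisfies~\eqref{eq:obstacle}. Its $W^{2,1}$ norm is bounded, so $\Cost_1(\eta)\asymp1$. For $a=1$, we have $g(\varphi_tx)=e^{-2t}(x_2+(t-\frac12)x_1^2)$. With $T=L/2$, the decay inequality and~\eqref{eq:unit} show that every $u\in\mathcal A_\eta(2)$ satisfies
\[
 u(x)\ge e^{2T}u(\varphi_Tx)\ge e^{2T}\int_T^{T+1}g(\varphi_tx)\dd t-1\ge C^{-1}Lx_1^2-C.
\]
Hence $\Cost_1(\eta)\ge C^{-1}L$ for small $\eta$.
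\end{example}

\section{Concluding remarks}
Under~\eqref{eq:base}, three rates govern the cost of approaching the optimal divergence bound. They are the prescribed rate $c$, the slowest rate $\beta$ detected by the divergence, and the rate $\kappa$ at which sublevel sets can shrink within a Sobolev budget. Their minimum fixes the power of the gap for all admissible $c$ and all $1\le r<\infty$. When this minimum is below $2\alpha_1$, the logarithmic factor is determined as well. This includes every admissible rate for $r\ge n$, and hence both ranges left open in~\cite{Furtat}.

The exact order is not determined here in the case~\eqref{eq:corner}, where only subpolynomial growth is proved. Example~\ref{ex:resonance} shows that a formula for that case must involve nonlinear terms of the vector field. The existence of asymptotic constants in~\eqref{eq:law} is also left open.

\appendix
\section{Partial linearization}\label{app:chart}
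\begin{proof}[Proof of Lemma~\ref{lem:chart}]
In any chart centered at $p$, write $f(x)=Ax+F_1(x)$ with $F_1(0)=0$ and $DF_1(0)=0$. Choose $\sigma$ with $\nu/2<\sigma<\alpha_1$. In a suitable auxiliary inner product, $\langle Df(x)v,v\rangle\le-\sigma\|v\|^2$ on a small ball. This ball is positively invariant. Trajectories in it, and solutions of their variational equations, contract at rate $\sigma$.

For $j\ge2$, the derivative $D^j\varphi_t$ solves the variational equation with a forcing term made of products of at least two derivatives of lower order. By induction, $|D^j\varphi_t|\le C_je^{-\sigma t}$ for all $j\ge0$. Since $F_1$ vanishes to second order, the chain rule gives $|D^j(F_1\circ\varphi_t)|\le C_j'e^{-2\sigma t}$.

Let $\Pi$ be the spectral projection onto $E_-\oplus E_0$. Then $\|e^{-tA}\Pi\|\le C(1+t)^ne^{\nu t}$, and $\nu<2\sigma$. Hence
\[
 \psi(x)=\Pi x+\int_0^\infty e^{-tA}\Pi F_1(\varphi_tx)\dd t
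 =\lim_{t\to\infty}e^{-tA}\Pi\varphi_t(x)
\]
converges with all derivatives. It satisfies $\psi(0)=0$, $D\psi(0)=\Pi$ and $\psi\circ\varphi_t=e^{tA}\psi$. The map $x\mapsto\psi(x)+(I-\Pi)x$ is tangent to the identity, so it defines a chart. In this chart the component in $E_-\oplus E_0$ evolves linearly, which is~\eqref{eq:chart}.
\end{proof}

\end{document}
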